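\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}

\title{An $O(k^2\log^2(k+\log\Delta))$-Competitive Randomized Algorithm
for the $k$-Taxi Problem on Metrics of Aspect Ratio $\Delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for the hard $k$-taxi problem on an arbitrary
metric space. Against an oblivious adversary, its competitive ratio is
$O(k^2\log^2(k+\log H))$, where $H$ is the smaller of the aspect ratio and the
number of requests. Every randomized algorithm has ratio $\Omega(k^2)$ on some
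metric of aspect ratio $k^{O(k)}$. The worst-case ratio over metrics of aspect
ratio at most $2^{k^c}$ is therefore determined up to a factor $O(\log^2k)$,
for every fixed $c>1$.

Using alternating paths between schedules, we construct online a layered graph
of configurations that has small width and small total length and contains a
nearly optimal schedule. A potential given by a nonlinear electrical
resistance then lets us traverse this graph at a cost that is polylogarithmic
in both parameters.
\end{abstract}

\section{Introduction}

In the $k$-server problem, points of a metric space are requested one at a
time, and an online algorithm pays to move one of its $k$ servers to each of
them. Both of its worst-case competitive ratios were announced in 2026. The
deterministic ratio is $k$~\cite{CKZ26}, and the randomized ratio is
$\Theta(\log^2k)$~\cite{BCR23,Ope26}.

The hard $k$-taxi problem~\cite{FRR90} adds a destination to every request.
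Once a taxi has reached the pickup, it is carried to the destination free of
charge. This makes the problem much more difficult. Coester and
Koutsoupias~\cite{CK19} proved a lower bound of $2^k-1$ against adaptive
adversaries, already on hierarchically well-separated trees. Buchbinder,
Coester, and Naor~\cite{BCN23} showed that Double Coverage attains it there.
Lalani~\cite{Lal26} reproved their bounds by potential functions, using the
fact that a free ride preserves the difference between two configurations.
Coester, Huang, and Poon~\cite{CHP26} recently obtained the ratio $9^{k-1}$ on
every metric, so the ratio against adaptive adversaries is $2^{\Theta(k)}$.

Against an oblivious adversary, the published bounds are much further apart.
On $n$-point metrics of aspect ratio $\Delta$, they include
$O(2^k\log n)$~\cite{CK19}, $O(n^2\log^2k\log n)$~\cite{BBCS21},
$2^{O(\sqrt{\log k\log\Delta})}\log_\Delta n$~\cite{BCN23}, and
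$O(\log^3\Delta\log^2(nk\Delta))$~\cite{GKP24}. Each is either exponential in
$k$ or dependent on the number of points, whereas the lower bound inherited
from $k$-server is $\Omega(\log^2k)$.

\paragraph*{Our Contributions.}
We show that the right dependence on $k$ is essentially quadratic, unless the
aspect ratio and the length of the input are both extremely large.

\begin{theorem}\label{thm:main}
For every $k\ge2$ and every metric space, of aspect ratio $\Delta\le\infty$,
there is a randomized online algorithm for hard $k$-taxi such that every fixed
sequence of $N$ requests satisfies
\[
\mathbb E[\ALG]\le O\bigl(k^2\log^2(k+\log H)\bigr)\cdot\OPT,
\qquad H=\min\{N,\Delta\}.
\]
The implied constant is absolute, and the algorithm does not know $N$.
\end{theorem}

\begin{proposition}\label{prop:lower}
For every $k\ge2$ there is a finite metric space of aspect ratio $k^{O(k)}$ on
which every randomized algorithm for hard $k$-taxi has competitive ratio
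$\Omega(k^2)$ against an oblivious adversary.
\end{proposition}

Theorem~\ref{thm:main} has no dependence on the number of points. For
$H\le2^{\operatorname{poly}(k)}$ it gives $O(k^2\log^2k)$, and for
$\log\log H=k^{o(1)}$ it gives $k^{2+o(1)}$. We do not remove the term
$\log\log H$, so the theorem does not supply a ratio depending on $k$ alone.
The algorithm also stores a number of configurations exponential in $k$.
Proposition~\ref{prop:lower} adapts the construction of Bubeck, Coester, and
Rabani~\cite{BCR23} for chasing small sets. We prove it in
Appendix~\ref{app:lower} in order to record the aspect ratio.

Layered graph traversal has served as a source of lower bounds for
$k$-taxi~\cite{CK19}. Our proof reduces in the opposite direction. Put
$h=k+\log H$. In Sections~\ref{sec:paths} and~\ref{sec:candidates}, we select
online $h^{O(k)}$ candidate configurations per request, among which an offline
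algorithm can stay at the loss of a constant factor. This alone is not enough,
because traversing a layered graph of width $W$ has randomized ratio
$\Theta(W^2)$~\cite{BCR22,BCR23}. We therefore also arrange that the total
length of the graph is at most $h^{O(k)}\cdot\OPT$. The main observation is
that a schedule which pays much more than necessary on an interval can either
set one taxi aside or join a cheap schedule whose position is known online.

In Section~\ref{sec:traversal}, we traverse any layered graph of width $W$ and
total length $\operatorname{poly}(W)\cdot\OPT$ with ratio $O(\log^2W)$. This
extends the bound of Bai, Coester, and Cosson~\cite{BCC25} for unit edge
lengths. Two ingredients of~\cite{Lal26} connect the parts. The invariance of
differences under free rides turns a walk in the graph into a taxi schedule,
and the tree transportation identity measures the cost of the walk.

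\section{Preliminaries}

\subsection{The Hard $k$-Taxi Problem}

Let $(V,\dist)$ be a metric space. Its aspect ratio is
$\Delta=\delta^+/\delta^-$, where $\delta^+$ and $\delta^-$ are the supremum
and infimum of the nonzero distances. A \emph{$j$-configuration} is a multiset
of $j$ points. Request $t$ is a pair $(r_t,s_t)$. To serve it, an algorithm
moves to a configuration $X$ containing the pickup $r_t$, paying the distance
moved. Its configuration then becomes $X-r_t+s_t$ at no cost. The online and
offline algorithms start from the same $k$-configuration $X_0$, and their
costs are $\ALG$ and $\OPT$. An algorithm is $\mu$-competitive if
$\mathbb E[\ALG]-\mu\OPT$ is bounded above over all fixed request sequences.
Logarithms are natural.

\subsection{Differences of Configurations}

For a finitely supported signed measure $\nu$ of total mass zero, let
$\|\nu\|$ be the supremum of $\sum_xf(x)\nu(x)$ over all $1$-Lipschitz
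functions $f$. By Kantorovich--Rubinstein duality, the minimum matching
distance between two $j$-configurations is $M(X,Y)=\|X-Y\|$. It is therefore
unchanged by a common free ride. In particular, if two schedules start from
the same configuration and have served the same requests, then
\begin{equation}\label{eq:close}
\text{their matching distance is at most the sum of their costs so far.}
\end{equation}

For probability distributions, $\|\mu-\mu'\|$ is the least expected distance
under a coupling. On a rooted tree, let $\ell_v$ be the length of the edge
above $v$, and let $T_v$ be the subtree rooted at $v$. For $\nu$ supported on
vertices, the tree transportation identity~\cite{EM12,Lal26} reads
\begin{equation}\label{eq:transport}
\|\nu\|=\sum_v\ell_v\,|\nu(T_v)|.
\end{equation}

\subsection{Schedules as Matchings}

Let $I$ be a nonempty interval of request indices, and let $A,E$ be
$j$-configurations. Write $\cost_I(A,E)$ for the least cost of starting in
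$A$, serving the requests of $I$, and finishing in $E$. The final empty
movement is charged.

Call the points of $A$ and the destinations $s_i$, $i\in I$, \emph{sources}.
Call the pickups $r_t$, $t\in I$, and the points of $E$ \emph{sinks}. We treat
these as distinct objects even when their locations coincide. After
shortcutting, the empty trips of a schedule form a perfect matching between
sources and sinks in which $s_i$ is matched to $r_t$ only if $i<t$.
Conversely, every such matching describes a schedule whose cost is its length.
A pair $(s_i,r_t)$ with $i<t$ is a \emph{link}, and a \emph{link set} is a
matching that consists of links.

Let $c_j(I)=\min_{A,E}\cost_I(A,E)$ be the cost of serving $I$ with $j$ taxis
whose initial positions may be chosen freely. For $j\ge1$, it is the least
length of a link set that leaves at most $j$ pickups uncovered. Put
$c_0(I)=\infty$. By restricting a schedule, we see that disjoint subintervals
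$I_1,I_2,\ldots$ of $I$ satisfy
\begin{equation}\label{eq:super}
\sum_ac_j(I_a)\le c_j(I).
\end{equation}

\section{Alternating Paths Between Schedules}\label{sec:paths}

\subsection{Setting a Taxi Aside}

Our first lemma uses the path-switching argument that underlies the
quasiconvexity of work functions~\cite{KP95}.

\begin{lemma}\label{lem:aside}
Let $A,E$ be $j$-configurations with $\cost_I(A,E)=\ell$. Let $A^*,E^*$ be
$j'$-configurations with $j'\in\{j-1,j\}$ and $\cost_I(A^*,E^*)=z$. At least
one of the following holds.
\begin{enumerate}
\item[(a)] There are $a\in A$ and $y\in E$ with
$\cost_I(A-a,E-y)+\dist(a,y)\le\ell+2z$.
\item[(b)] We have $j'=j$ and $M(A,A^*)+M(E^*,E)\le\ell+z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the union, with multiplicity, of the two optimal matchings. Pickups and
destinations have degree two, and the points of $A,E,A^*,E^*$ have degree one.
A path starting in $A$ enters sinks by edges of the first matching and sources
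by edges of the second. It therefore ends in $E$ or in $A^*$. Likewise, a path
starting in $E$ ends in $A$ or in $E^*$.

\emph{Case 1: some path joins $a\in A$ to $y\in E$.}
Let $\ell_P$ and $z_P$ be the lengths of its edges in the two matchings.
Switching the first matching along the path gives a schedule from $A-a$ to
$E-y$ of cost $\ell-\ell_P+z_P$. Since $\dist(a,y)\le\ell_P+z_P$, we
obtain~(a).

\emph{Case 2: there is no such path.}
The $j$ paths from $A$ end in $A^*$, so $j'=j$, and the paths from $E$ end in
$E^*$. These paths have total length at most $\ell+z$, which gives~(b).
\end{proof}

\subsection{Pieces and Their Pilots}

Alternative~(b) is useful to an online algorithm only if it knows $A^*$ in
time. We next cut the requests into intervals for which this is so. An object
is \emph{known at time $t$} if it is determined by the requests up to and
including $t$. A partition is \emph{online} if we know at time $t$ whether a
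new part starts at $t$.

\begin{lemma}\label{lem:pieces}
Let $j\ge1$ and $\theta>0$. An interval $I$ can be partitioned online into at
most $4c_j(I)/\theta+2$ intervals, called \emph{pieces}, such that every piece
$Q$ satisfies $c_j(Q)\le\theta$ and one of the following.
\begin{enumerate}
\item[(i)] $c_{j-1}(Q)\le3\theta$.
\item[(ii)] $Q$ can be served at cost at most $3\theta$ from a
$j$-configuration $G$, its \emph{pilot}, which is known at the first time
of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut $I$ greedily into maximal intervals on which $c_j$ is at most $\theta$.
The union of two consecutive intervals has $c_j>\theta$. By~\eqref{eq:super},
there are at most $2c_j(I)/\theta+1$ of them.

Consider one such interval $[u,v]$. Let $\tau$ be its first time with
$c_{j-1}([u,\tau])>3\theta$. If there is none, then $[u,v]$ is a piece
satisfying~(i). Otherwise, the pieces are $[\tau,v]$ and, if nonempty,
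$[u,\tau-1]$. The latter satisfies~(i).

Fix schedules attaining $c_j([u,\tau])$ and $c_j([u,v])$, the first chosen at
time $\tau$. Let $G$ and $G^*$ be their configurations at pickup $\tau$. Stop
both schedules just after ride $\tau$. Each has cost at most $\theta$, so
alternative~(a) of Lemma~\ref{lem:aside} would give
$c_{j-1}([u,\tau])\le3\theta$. Thus~(b) holds, and their final configurations
are within distance $2\theta$. Hence $M(G,G^*)\le2\theta$. Starting from $G$,
we can serve $[\tau,v]$ by moving to $G^*$ and following the second schedule.
This proves~(ii).
\end{proof}

\subsection{Landing Sets}

Free rides allow even a cheap schedule to visit arbitrarily many distant
points, and a taxi could be left at any of them. The next lemma shows that
only a few of these points need to be remembered.

\begin{lemma}\label{lem:landing}
Let $Q$ be an interval, $j\ge1$, and $0<\gamma\le b$. From the requests in $Q$
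we can determine a \emph{landing set} $S$ of $O(jb^2/\gamma^2)$ points with
the following property. For all $j$-configurations $A,E$ with
$\cost_Q(A,E)\le b$, there is a $j$-configuration $A'$ supported on $A\cup S$
such that
\[
\cost_Q(A,A')+M(A',E)\le\cost_Q(A,E)+\gamma.
\]
\end{lemma}

\begin{proof}
Order link sets by length. Break ties by giving the links distinct powers of
two as secondary weights and comparing the sums. Call a link set
\emph{minimal} if it is first among those covering the same pickups and
destinations. The symmetric difference of two minimal link sets contains no
cycle, since switching along it would improve one of them.

Let $\mathcal F$ consist of the minimal link sets of length at most $b$ that
leave at most $j$ pickups uncovered. We may assume that
$\mathcal F\ne\emptyset$. Each member also leaves at most $j$ destinations
uncovered. The symmetric difference of two members thus consists of at most
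$2j$ paths, of total length at most $2b$.

\emph{Construction of $S$.}
Choose $F_0\in\mathcal F$ and set $C=F_0$. While there is $F\in\mathcal F$ for
which $C\setminus F$ has length greater than $\gamma/4$, select $F$ and
replace $C$ by $C\cap F$. At most $4b/\gamma$ sets are selected.

Put in $S$ the destinations not covered by $F_0$. For each selected $F$, walk
along the paths of $F_0\mathbin{\triangle}F$ and add at most $2j+8jb/\gamma$
of their vertices, so that every vertex of these paths is within distance
$\gamma/(4j)$ of $S$. Then $S$ has the claimed size. A destination not covered
by $C$ is either not covered by $F_0$ or lies on one of these paths. In both
cases it is within distance $\gamma/(4j)$ of $S$.

\emph{Modification of a schedule.}
Take an optimal matching for $\cost_Q(A,E)$. We may assume that its link set
$F$ is minimal, so $F\in\mathcal F$. Process the links $(s_i,r_t)\in C$ in
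increasing order of $t$. If $s_i$ is currently matched to a pickup of index at
most $t$, do nothing. Otherwise it is matched to a later pickup or a point of
$E$, say $z$. Let $y$ be the source matched to $r_t$. Replace $(s_i,z)$ and
$(y,r_t)$ by $(s_i,r_t)$ and $(y,z)$. This respects the order of the requests
and adds at most $2\dist(s_i,r_t)$ to the cost.

We claim that the source of every processed link stays matched to a pickup no
later than that of the link. Indeed, by induction, the source $y$ above cannot
belong to a link processed earlier, because it was matched to $r_t$. The
exchange therefore leaves all those sources alone. Moreover, neither removed
edge lies in $C$, because $C$ is a matching containing $(s_i,r_t)$. Exchanges
thus occur only at links of $C\setminus F$, and together they add at most
$\gamma/2$.

Afterwards, each of the $j$ sources matched to $E$ is a point of $A$ or a
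destination not covered by $C$. Form $A'$ from these sources, replacing each
destination by a nearest point of $S$. The detours through $A'$ add at most
$2j\cdot\gamma/(4j)=\gamma/2$.
\end{proof}

\section{A Small Family of Candidate Configurations}\label{sec:candidates}

Fix a budget $B>0$ and an integer $d\ge1$. Throughout this section, assume
that
\begin{equation}\label{eq:promise}
\OPT\le B,\qquad\text{and}\qquad
N\le4^{d-1}\ \text{ or }\ 4^{-d}B<\delta^-.
\end{equation}
Put $h=d+2k$ and $\eps=1/(64h)$. Let $\beta=0$ if $4^{-d}B<\delta^-$, and let
$\beta=2\cdot4^{-d}B$ otherwise. Then $2\beta N\le B$, and every schedule of
cost at most $4^{-d}B$ has cost at most $\beta/2$.

\begin{theorem}\label{thm:candidates}
Under~\eqref{eq:promise}, there are sets $\mathcal C_t$ of $k$-configurations
containing $r_t$ and numbers $\rho_t\ge0$, both known at time $t$, with the
following properties.
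\begin{enumerate}
\item[(a)] $|\mathcal C_t|\le h^{O(k)}$ and $\sum_t\rho_t\le h^{O(k)}B$.
\item[(b)] Some schedule from $X_0$ of cost at most $3B$ is in $\mathcal C_t$
at pickup $t$ and pays at most $\rho_t$ for request $t$, for every $t$.
\end{enumerate}
\end{theorem}

The construction combines a recursion on scales, in the spirit of the
logarithmic method of Bentley and Saxe~\cite{BS80}, with a recursion on the
number of taxis. Recursion on the number of servers goes back to~\cite{FRR90}.

\subsection{Blocks}

A \emph{block} is a triple $(I,j,b)$ consisting of an interval, a number of
taxis, and a budget, with $c_j(I)\le b$. The blocks form a rooted tree whose
root is $([1,N],k,B)$. A block is \emph{terminal} if $b\le4^{-d}B$. Every other
block is partitioned into pieces by Lemma~\ref{lem:pieces} with
$\theta=\eps b$. Each piece $Q$ produces
\begin{itemize}
\item a \emph{fine child} $(Q,j,b/4)$, and
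\item if $j\ge2$, a \emph{reduced child} $(Q',j-1,4b)$, where $Q'$ is the
longest prefix of $Q$ with $c_{j-1}(Q')\le4b$.
\end{itemize}
Once $Q$ has ended, we compute its landing set by Lemma~\ref{lem:landing},
with budget $2b$ and error $\gamma=\eps^2b$. This set has $O(k/\eps^4)$ points.

A descending path from the root has at most $k-1$ reduced steps and at most
$d+k-1$ fine steps, so the tree has height at most $h$. At time $t$, we know
all blocks and pieces that have started, and which of them ended before $t$.

\begin{lemma}\label{lem:budgets}
The sum of the budgets of all blocks is at most $h^{O(k)}B$.
\end{lemma}

\begin{proof}
Fix a block $(I,j,b)$. Let $n_i$ be the number of descendants reached by
exactly $i$ fine steps and no reduced step. They have budget $b_i=b/4^i$ and
disjoint intervals. Lemma~\ref{lem:pieces} and~\eqref{eq:super} give
$n_{i+1}\le2n_i+4b/(\eps b_i)$, so
\[
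n_{i+1}b_{i+1}\le\tfrac12n_ib_i+b/\eps.
\]
By induction, $n_ib_i\le2b/\eps$ for every $i$.

Let $\Lambda_j$ be the largest ratio, over blocks with $j$ taxis, of the total
budget in the subtree of the block to its own budget. Put $\Lambda_j=0$ if
there is no such block. A reduced child has $16$ times the budget of the fine
child of the same piece. Therefore
\[
\Lambda_j\le\frac{2(h+1)}{\eps}\,(1+16\Lambda_{j-1}),
\]
and $\Lambda_k\le h^{O(k)}$.
\end{proof}

\subsection{The Candidates}

A \emph{chain at time $t$} is a path from the root to a terminal block whose
interval contains $t$. It is determined by the positions of its reduced steps,
so there are at most $(h+1)^k$ chains at each time. The \emph{pool} of a chain
consists of the points of $X_0$ and, for each nonterminal block on the chain,
\begin{itemize}
\item the landing sets of its pieces that ended before $t$, and
\item the pilot, if any, of its piece containing $t$.
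\end{itemize}
A block has at most $4/\eps+2$ pieces, so a pool has $O(kh^6)$ points.

Let $(I,j,b)$ be the terminal block of the chain. For each $j$-configuration
$A$ on the pool, fix a cheapest schedule from $A$ for the requests of $I$ up
to time $t$. Let $Z_t(A)$ be its configuration at pickup $t$. The chain
contributes to $\mathcal C_t$ all configurations $U+Z_t(A)$, where $U$ is a
$(k-j)$-configuration on the pool. Since $k\le h$, we obtain
$|\mathcal C_t|\le h^{O(k)}$.

Write $b(Q)$ for the budget of the block in which $Q$ is a piece, and define
\[
\rho_t=2\beta+4\sum_{Q\text{ starts at }t}b(Q)
+4\sum_{Q\text{ ends at }t-1}b(Q).
\]
Every piece has a fine child of budget $b(Q)/4$. Lemma~\ref{lem:budgets} and
$2\beta N\le B$ now give $\sum_t\rho_t\le h^{O(k)}B$. This proves
Theorem~\ref{thm:candidates}(a).

\subsection{Finalizing the Construction}

\begin{proof}[Proof of Theorem~\ref{thm:candidates}(b)]
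We describe a recursive offline procedure. Its input is a block $(I,j,b)$ and
two $j$-configurations $A,E$ with $\ell:=\cost_I(A,E)\le b$. Its output is a
schedule for $I$ from $A$ to $E$. We apply it to the root, with $A=X_0$ and
with $E$ the final configuration of an optimal schedule.

\emph{Terminal blocks.}
Serve each request $t$ from $Z_t(A)$, and finally move to $E$.
By~\eqref{eq:close}, each of these $|I|+1$ moves costs at most
$2\ell\le\beta$.

\emph{Other blocks.}
Let $Q_1,\ldots,Q_n$ be the pieces. Since $c_j(I)\le\ell$,
Lemma~\ref{lem:pieces} gives
\begin{equation}\label{eq:number}
n\eps^2b\le4\eps\ell+2\eps^2b\le b.
\end{equation}
Start with an optimal schedule from $A_0=A$ to $A_n=E$. For
$i=1,\ldots,n-1$ in turn, apply Lemma~\ref{lem:landing} to the part of the
current schedule on $Q_i$, which starts in $A_{i-1}$. We obtain a
configuration $A_i$ supported on $A_{i-1}$ and the landing set of $Q_i$.
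Reroute the schedule through $A_i$, and count all movement after $A_i$ as
belonging to the later pieces. Each application adds at most $\eps^2b$.
By~\eqref{eq:number}, the total cost stays at most $2b$, as the lemma
requires. Writing $\ell_i=\cost_{Q_i}(A_{i-1},A_i)$, we have
\begin{equation}\label{eq:split}
\sum_{i=1}^n\ell_i\le\ell+n\eps^2b\le2b.
\end{equation}
We now serve each piece $Q_i$ from $A_{i-1}$ to $A_i$.

\emph{Case $\ell_i\le b/4$.}
Call the procedure on the fine child, from $A_{i-1}$ to $A_i$.

\emph{Case $\ell_i>b/4$.}
Lemma~\ref{lem:pieces} provides a schedule for $Q_i$ of cost at most $3\eps b$
that either uses $j-1$ taxis or starts from the pilot $G$. Let $E^*$ be its
final configuration, and apply Lemma~\ref{lem:aside}.

If~(a) holds, then $\cost_{Q_i}(A_{i-1}-a,A_i-y)\le\ell_i+6\eps b\le4b$. Thus
$j\ge2$, and the reduced child covers all of $Q_i$. Leave one taxi idle at
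$a$, call the procedure on the reduced child from $A_{i-1}-a$ to $A_i-y$, and
then move the idle taxi to $y$.

If~(b) holds, move from $A_{i-1}$ to $G$, call the procedure on the fine child
from $G$ to $E^*$, and then move to $A_i$. The call is valid because
$3\eps b\le b/4$.

Under either alternative, the value of $\ell$ in the call plus the cost of the
additional moves is at most $\ell_i+6\eps b\le4b$.

\emph{Feasibility.}
The calls in progress at time $t$ form a chain. The initial configuration of
each call after the first is supported on the initial configuration of its
parent, the landing sets of the parent's earlier pieces, and the current
pilot. The same holds for the taxi that the parent leaves idle, if there is
one. All these points lie in the pool, so the configuration at pickup $t$
belongs to $\mathcal C_t$.

The movement charged to request $t$ consists of at most two moves in terminal
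blocks and of the additional moves at pieces that end at $t-1$ or start at
$t$. The former cost at most $\beta$ each and the latter at most $4b(Q)$ each.
Their sum is at most $\rho_t$.

\emph{Cost.}
We show by induction that, if the subtree of the block has height at most $g$,
then the procedure pays at most
\begin{equation}\label{eq:induction}
e^{33\eps g}\,(\ell+4\eps^2b)+2\beta|I|.
\end{equation}
This holds for terminal blocks. In any other block, the induction hypothesis
bounds the cost on $Q_i$ by $e^{33\eps(g-1)}\ell_i'+2\beta|Q_i|$. Here
$\ell_i'=\ell_i+\eps^2b$ in the first case, and
\[
\ell_i'=\ell_i+6\eps b+16\eps^2b\le(1+25\eps)\ell_i
\]
in the second, since $b<4\ell_i$ and $\eps\le1/64$.
By~\eqref{eq:split} and~\eqref{eq:number},
\[
\sum_i\ell_i'\le(1+25\eps)(\ell+2n\eps^2b)
\le(1+25\eps)(1+8\eps)(\ell+4\eps^2b).
\]
This proves~\eqref{eq:induction}. At the root, the cost is at most
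$e^{33/64}(1+4\eps^2)B+B\le3B$.
\end{proof}

\section{Layered Graphs of Small Total Length}\label{sec:traversal}

In layered graph traversal, layer $0$ is a single vertex $o$, and edges of
nonnegative length join consecutive layers. At time $t$, layer $t$ and its
edges to layer $t-1$ are revealed. A player who started at $o$ must then walk
through the revealed graph to some vertex of layer $t$. A \emph{forward path}
is a path from $o$ whose layers increase.

\begin{theorem}\label{thm:traversal}
Let $W\ge2$ and $B>0$ be given. Suppose that every layer has at most $W$
vertices, that the edges entering layer $t$ have length at most $\rho_t$ with
$\sum_t\rho_t\le WB$, and that a forward path of length at most $B$ reaches
the last layer. Then a randomized online player can traverse the graph at
expected cost $O(B\log^2W)$.
\end{theorem}

\subsection{The Resistance Potential}

Let $T$ be a tree rooted at $o$, with at most $W$ leaves and positive edge
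lengths $\ell_v$. Put $p=6\log W>4$. Define $R_v=0$ at a leaf. At every other
vertex, define
\[
R_v=\Bigl(\sum_{c\text{ child of }v}u_c^{-p}\Bigr)^{-1/p},
\qquad\text{where }u_c=\ell_c+R_c.
\]
Our potential is $\Phi=R_o$. Since $R_v\le u_c$ for every child $c$, the value
$R_v$ is at most the distance from $v$ to any leaf below it.

Starting from $v$, descend to the child $c$ with probability
$q_c=(R_v/u_c)^p$, and continue in this way to a leaf. Let $\mu_v$ be the
distribution of that leaf, and write $x_v=\mu_o(T_v)$. With exponent $1$,
these would be the electrical rules used by the \textsc{Flow} algorithm
of~\cite{CK19}. Resistances with other exponents appear in~\cite{HL09}.

\begin{lemma}\label{lem:speed}
Suppose that the edge above a leaf $\lambda$ is lengthened at unit rate, and
put $x=x_\lambda$. Then $\dot\Phi=x^{1+1/p}$, and
\[
x+\sum_v\ell_v|\dot x_v|
\le9p(p+1)\bigl(e\,\dot\Phi+W^{-3}\sqrt x\bigr).
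\]
\end{lemma}

\begin{proof}
Let $n_v$ be the number of leaves in $T_v$. We first claim that the expected
distance from $v$ to a leaf drawn from $\mu_v$ is at most $R_vn_v^{1/p}$. This
follows by induction, because H\"older's inequality gives
\[
\sum_cq_cu_cn_c^{1/p}=R_v\sum_cq_c^{1-1/p}n_c^{1/p}\le R_vn_v^{1/p}.
\]
Since $W^{1/p}\le2$, any two siblings $c,c'$ satisfy
$\|\mu_{c'}-\mu_c\|\le2(u_c+u_{c'})$.

Differentiating the definition gives
$\partial R_v/\partial u_c=q_c^{1+1/p}$. Hence $\dot\Phi=x^{1+1/p}$, and
$\dot u_c=(x/x_c)^{1+1/p}\le x/x_c$ for every $c\ne o$ on the path
$[o,\lambda]$.

Let $v$ be a proper ancestor of $\lambda$, and let $c$ be its child on this
path. Call every other child $c'$ of $v$ a \emph{side child}. Then
\[
0\le x_v\dot q_{c'}=x_v\,p\,q_{c'}q_c\frac{\dot u_c}{u_c}
\le\frac{p\,x\,q_{c'}}{u_c}.
\]
By the product rule, $\dot\mu_o$ is the sum of
$x_v\dot q_{c'}(\mu_{c'}-\mu_c)$ over all side children of all these
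ancestors. Also $u_{c'}/u_c\le u_{c'}/R_v=q_{c'}^{-1/p}$.
Using~\eqref{eq:transport}, we obtain
\[
\sum_v\ell_v|\dot x_v|=\|\dot\mu_o\|
\le2px\sum_{c'}\bigl(q_{c'}+q_{c'}^{1-1/p}\bigr).
\]

The probabilities $q_c$ along the path have product $x$, so
$\sum_{c'}q_{c'}=\sum_c(1-q_c)\le\log(1/x)$. By comparing $q$ with $e^{-p}$,
we see that $q^{1-1/p}\le eq+e^{1-p}$. There are at most $W$ side children,
and $We^{1-p}\le1$. Consequently,
\[
x+\|\dot\mu_o\|\le x+2px\bigl((1+e)\log(1/x)+1\bigr)\le9p\,x\log(e/x).
\]

\emph{Case $x\ge e^{-p}$.}
Here $x\log(e/x)\le(p+1)x\le e(p+1)\dot\Phi$.

\emph{Case $x<e^{-p}$.}
The function $\sqrt x\log(e/x)$ is increasing on $(0,1/e]$. Therefore
$x\log(e/x)\le(p+1)e^{-p/2}\sqrt x=(p+1)W^{-3}\sqrt x$.
\end{proof}

\subsection{Finalizing the Analysis}

We pass to a tree as in~\cite{FFK98}, and we delete a leaf by stretching its
edge as in~\cite{BCR22}.

\begin{proof}[Proof of Theorem~\ref{thm:traversal}]
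Add $2^{-t}B$ to the length of every edge entering layer $t$, so that all
lengths are positive. Discard the vertices that no forward path reaches. Each
remaining vertex other than $o$ keeps the last edge of one shortest forward
path to it. These edges form a tree that is constructed online. Its total
length is at most $L:=2W^2B$, and it reaches the last layer within distance
$2B$.

Let $T^t$ be the union of the tree paths from $o$ to layer $t$, and let
$\mu^t$ be its leaf distribution $\mu_o$. The player moves according to an
optimal coupling of $\mu^{t-1}$ and $\mu^t$ in the tree. Its expected cost is
at most $\sum_t\|\mu^t-\mu^{t-1}\|$.

To bound this sum, we deform $T^{t-1}$ into $T^t$ in two stages. First, take
the leaves without a child in layer $t$ one at a time, and stretch the edge
above each to infinite length. In the limit, the potential and the
distribution are those of the tree with the pendant path to that leaf removed.
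Second, grow all the new edges from length zero, in proportion to their final
lengths. Both $\Phi$ and the distribution are continuous at the start of this
stage.

In the second stage, the term $x$ in Lemma~\ref{lem:speed} pays for carrying
mass along a growing edge, and the other term pays for redistributing it. The
contributions of the growing edges add by the triangle inequality. In the
first stage, the stretched lengths only overestimate the true cost. Throughout
the process $\Phi$ is nondecreasing, starting at $0$ and ending at a value at
most $2B$. The expected cost is therefore at most
\begin{equation}\label{eq:total}
9p(p+1)\Bigl(2eB+W^{-3}\sum_\lambda\int\sqrt{x_\lambda}\,d\ell_\lambda\Bigr),
\end{equation}
where the integrals cover all growth and stretching. Growth contributes at
most $L$ to the sum.

Consider the stretching of a leaf $\lambda$. Let $v$ be its lowest ancestor
with at least two children. Choose a path from $v$ through another child to a
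leaf, and let $a$ be its length, so that $R_v\le a$ throughout. When the edge
has been stretched by $z$, we have $x_\lambda\le\min\{1,(a/z)^p\}$. Since
$p>4$, the integral is at most $2a$. Charge twice its length to each edge of
the chosen path.

An edge is charged only when a side branch of the path from $o$ through that
edge disappears. There are at most $W$ such branches when the edge is created,
and none is added later. Stretching thus contributes at most $2WL$. The sum
in~\eqref{eq:total} is at most $(1+2W)L\le6W^3B$, and the expected cost is
$O(p^2B)$.
\end{proof}

\section{The $k$-Taxi Problem on General Metrics}

\subsection{A Known Budget}

\begin{lemma}\label{lem:budget}
For all $B>0$ and integers $d\ge1$, there is a randomized online algorithm
$\mathcal A(B,d)$ whose expected cost is $O(k^2\log^2(k+d))\,B$ on every
sequence satisfying~\eqref{eq:promise}.
\end{lemma}

\begin{proof}
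Form a layered graph whose layer $0$ is $\{X_0\}$ and whose layer $t$ is the
set $\mathcal C_t$ of Theorem~\ref{thm:candidates}. To a configuration $X$ in
layer $t$, assign the signed measure
\[
\widehat X=X-\sum_{i<t}(s_i-r_i),
\]
where a point stands for a unit mass at that point. If $X$ is in layer $t-1$
and $X'$ is in layer $t$, then $\|\widehat X'-\widehat X\|$ is exactly the
cost of reaching $X'$ after serving request $t-1$ from $X$. For $t=1$, it is
the cost of reaching $X'$ from $X_0$. Join $X$ and $X'$ by an edge of this
length whenever it is at most $\rho_t$.

By Theorem~\ref{thm:candidates}, we may apply Theorem~\ref{thm:traversal} with
budget $3B$ and $W=h^{O(k)}$. Serve request $t$ from the configuration that
the player chooses in layer $t$. The player may backtrack through earlier
layers, but the taxis move directly. By the triangle inequality for
$\|\cdot\|$, their cost is at most the length of the player's walk. Finally,
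$\log W=O(k\log(k+d))$.
\end{proof}

\subsection{Finalizing the Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Epochs.}
If $\Delta=\infty$, the whole sequence is one epoch. Otherwise, end an epoch
as soon as the optimal cost of serving it from $X_0$ is at least $2k\delta^+$.
Before the next request, return the taxis to $X_0$ at cost at most
$k\delta^+$. The optimal cost of any epoch is then at most $(2k+1)\delta^+$,
and every offline schedule pays at least $k\delta^+$ in each completed epoch.
Hence the optimal costs of the epochs and the costs of returning sum to
$O(\OPT)$. It suffices to prove the bound within one epoch, whose requests we
number from $1$.

\emph{Choice of parameters.}
While the optimal cost is zero, serve the requests at no cost. After that, at
time $t$, let $B$ be the least integer power of two that is at least the
current optimal cost. Let $d$ be the least number of the form $k^{2^a}$, with
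$a\ge0$ an integer, such that
\[
4^d\ge\min\{4t,\,5k\Delta\}.
\]
If $\Delta$ is finite, then $B<5k\delta^+$. In all cases, the first $t$
requests satisfy~\eqref{eq:promise}. Both parameters are nondecreasing in $t$,
and $\log(k+d)=O(\log(k+\log H))$.

\emph{Combining the runs.}
Follow $\mathcal A(B,d)$. When the pair $(B,d)$ changes, simulate the new
algorithm on the earlier requests of the epoch and move to its configuration.
By~\eqref{eq:close}, this move costs at most the sum of the costs of the old
and new simulations. Our cost is therefore at most three times the total cost
of all simulations, each taken up to the last time it is used.

These times depend only on the request sequence, so Lemma~\ref{lem:budget}
applies to each simulation. Its bound is $O(k^2\,4^a\log^2k)\,B$, which is
geometric in both $a$ and $\log B$. The sum over all pairs used is thus at
most a constant times the bound for the last pair. The last value of $B$ is
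less than twice the optimal cost of the epoch, and the theorem follows.
\end{proof}

\appendix
\section{Proof of the Lower Bound}\label{app:lower}

In set chasing, a player must move to a point of each requested set. We first
give a version of the recursive construction of~\cite{BCR23}. We then simulate
the player by a missing taxi, following the connection between the two
problems found in~\cite{CK19}.

\begin{lemma}\label{lem:rounds}
For every $w\ge0$, there is a connected graph $G_w$ with $(w+2)^{O(w)}$ edges
of unit length, with a start and a target at distance $D_w$. There is also a
random sequence of sets, called a \emph{round}, that begins with the start
alone, ends with the target alone, and has the following properties.
\begin{enumerate}
\item[(a)] The union of any two consecutive sets has at most $w+2$ points.
\item[(b)] An offline player can serve the round at cost $D_w$.
\item[(c)] Every online player pays at least $C_w=\Theta((w+1)^2)D_w$ in
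expectation, even if it may quit at any time by paying $2C_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following observation twice. Suppose that a sequence is divided
into segments with values $v_i\ge0$ determined by the past, and that
$\sum_iv_i\le K$ always. Suppose that segment $i$ costs at least $v_i$ in
conditional expectation when quitting costs $P$. Then the sequence costs at
least $\mathbb E\sum_iv_i$ when quitting costs $P+K$ or more. Indeed, we assign
$P$ to the segment in which the player quits and use $K$ to pay the later
values.

Let $G_0$ be one edge, whose endpoints are requested in turn, and put
$C_0=D_0=1$. Given $G_w$, put $\kappa_w=C_w/D_w$ and
$m=\lceil64\kappa_w\rceil$. Form $G_{w+1}$ by joining its start to its target
by two \emph{sides}, each a series of $3m^2$ copies of $G_w$. Every copy is
isometrically embedded, and $D_{w+1}=3m^2D_w$.

Each side carries a marker at a junction between copies. To \emph{advance} a
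side, play an independent round in its next copy and move the marker to the
end of that copy. While the other side has a marker, add it to every set.
After requesting the start, a round on $G_{w+1}$ proceeds as follows.
\begin{enumerate}
\item Place both markers $m$ copies from the start and request these two
points. Then advance the first side and the second side in turn, $m^2-m$ times
each.
\item Repeat $m$ times: choose a side by a fair coin and advance it $m$ times.
\item Remove the leading marker, breaking ties arbitrarily, and advance the
other side to the target.
\end{enumerate}
Property~(a) follows by induction, and following the surviving side gives~(b).

In stage~1, changing sides costs at least $2mD_w\ge2C_w$, so it may be treated
as quitting. Each pair of advances therefore has value $C_w$. In stage~2,
changing sides costs at least $2m^2D_w\ge(m+2)C_w$. By the observation, a
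player whose side is chosen pays at least $mC_w$ in expectation, so each coin
toss has value $mC_w/2$. In stage~3, each advance has value $C_w$. All these
values are valid with quitting price $P=(m+2)C_w$.

If the first side is chosen $J$ times in stage~2, the values sum to
\[
\bigl(3m^2-m+m\,|J-m/2|\bigr)C_w\le\tfrac72m^2C_w=:K.
\]
Khintchine's inequality gives $\mathbb E|J-m/2|\ge\sqrt m/4$. Since $m\ge64$,
the expected sum is at least
\[
C_{w+1}:=\bigl(3m^2+m^{3/2}/8\bigr)C_w.
\]
As $P+K\le2C_{w+1}$, the observation gives the cost bound in~(c). Moreover,
\[
\kappa_{w+1}=\kappa_w\Bigl(1+\frac1{24\sqrt m}\Bigr)
=\kappa_w+\Theta(\sqrt{\kappa_w}).
\]
Thus $\kappa_w=\Theta((w+1)^2)$. Each step multiplies the number of edges by
$6m^2=O((w+1)^4)$, which gives the stated size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Use the shortest-path metric of $G_{k-1}$, whose aspect ratio is $k^{O(k)}$.
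Place $k$ taxis and $k+1$ imaginary pebbles at the start. Moving a pebble from
$r$ to $s$ means issuing the taxi request $(r,s)$.

Suppose that the pebbles occupy exactly the set $S$, and that the next set is
$S'$. First cover all of $S\cup S'$, taking pebbles only from points that hold
at least two. This is possible because $|S\cup S'|\le k+1$. Then move every
pebble in $S\setminus S'$ to a point of $S'$.

We may assume that the online algorithm moves only when it has no taxi at the
pickup, and that it then moves one taxi directly there. Indeed, it can follow
any other algorithm through a minimum matching that pairs coincident points,
and the matching distance pays for its moves. Its taxis then always occupy all
the pebbles but one, the \emph{hole}, and its cost equals the distance
travelled by the hole. After each transition, the hole lies in the requested
set. It is therefore an online player for set chasing.

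Conversely, suppose that an offline player moves from $y\in S$ to $y'\in S'$.
Keep the hole at $y$ until $S\cup S'$ is covered, and then move it to $y'$.
All requests of the transition are served at no further cost.

Now play $n$ independent rounds, requesting the start again after each one.
By Lemma~\ref{lem:rounds}, every online algorithm pays at least $nC_{k-1}$ in
expectation, while $\OPT\le2nD_{k-1}$. Letting $n$ tend to infinity shows that
the competitive ratio is at least $C_{k-1}/(2D_{k-1})=\Omega(k^2)$.
\end{proof}

\end{document}
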